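# Worst-Case Limits of Origin-Based Traffic Assignment: Two Origins Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, origin-based algorithms reach accurate traffic equilibria far sooner than the algorithm of Frank and Wolfe. We show that the worst case can be the reverse. For every $n$ we construct an acyclic network with three origins, $15n+9$ links, and affine link costs close to $1+x$. Its free-flow all-or-nothing solution has objective error of order $4^{-n}$, and from there Frank–Wolfe finds the exact equilibrium in one iteration. From the same start, every descent algorithm that leaves at least one origin unchanged in each step needs $\Omega(2^n)$ steps to reduce the error by a certain constant factor. Under Bar-Gera's social pressure condition it needs $\Omega(4^n)$ steps. We also bound the error of Bar-Gera's algorithm when link costs are separable and positive, and their slopes and the algorithm's curvature floor lie in a fixed positive range. The error after $k$ iterations is $O(1/k)$, with a constant polynomial in network size, demand, and the number of inner iterations. Our example shows that no bound of this form has a better exponent. With at most two origins, polynomially many iterations halve the error. The same threshold appears in the test for complete acyclicity, which takes linear time for two origins and is as hard as linear programming for three.

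## Introduction

The origin-based algorithm of Bar-Gera (2002) visits the origins in turn and improves the flows of each within an acyclic subnetwork. Bar-Gera proved that it converges, without giving a rate. He also solved large networks to a relative gap of $10^{-14}$, far beyond the reach of the algorithm of Frank and Wolfe (1956). This paper asks how much of that advantage can be turned into a guarantee.

Our main result is an unconditional lower bound. We give three-origin networks on which Frank–Wolfe finishes in one iteration, while descent by one origin at a time, or by two, takes exponentially many steps. The bound does not depend on how subnetworks, directions, step sizes, or the order of origins are chosen. It holds even for an algorithm that knows the equilibrium in advance. The networks are acyclic, every origin-destination (O-D) pair has at most two routes, and all cost slopes lie between 0.9 and 1.1.

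We then show that the example is extreme in two respects, assuming that slopes are bounded above and away from zero. Bar-Gera's algorithm has error $O(1/k)$ with a polynomial constant, which matches the exponent of the lower bound. With at most two origins it converges linearly at a polynomial rate, so the third origin is necessary.

The construction also addresses a choice made at the start of Bar-Gera's paper. He shows that an equilibrium can be found among the *completely acyclic* solutions, but his algorithm enforces only acyclicity by origin. We show that the stronger property is easy to test for two origins and as hard as linear programming for three.

These are worst-case results. The example has finely balanced data, and we make no claim about typical road networks.

Section 1 fixes notation, §2 reviews earlier work, and §3 explains the main ideas. The lower bound is proved in §4 and the upper bounds in §5. Section 6 treats complete acyclicity, and §7 concludes.

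## 1. Definitions and Problem Statement

The network is a directed graph $G=\{N,A\}$ with $K$ origins and fixed O-D flows of total size $D$. Each destination is reachable from its origin. Quantities attached to an origin refer only to the part of the network that it can reach.

A *feasible solution* assigns the O-D flows to simple routes. We describe it by its origin-based link flows $\mathbf f=(f_{ap})$ and write $\mathbf f_\bullet$ for the vector of total link flows. Link costs $t_a$ are separable, strictly positive, and continuously differentiable, with

$$0<\ell\le t_a'(x)\le L\qquad(0\le x\le D).$$

The user equilibria are the feasible solutions that minimize

$$T(\mathbf f_\bullet)=\sum_{a\in A}\int_0^{f_{a\bullet}}t_a(x)\,dx .$$

They share one vector of total link flows $\mathbf f^*_\bullet$, with objective value $T^*$. The *error* of a solution is $e(\mathbf f)=T(\mathbf f_\bullet)-T^*$. A relative gap measured against a positive lower bound on $T^*$ is at least $e(\mathbf f)/T^*$.

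A *step* replaces a feasible solution $\mathbf f$ by a feasible solution $\mathbf f'$. Write $\Delta=\mathbf f'_\bullet-\mathbf f_\bullet$. The step has *nonnegative social pressure* if

$$\Delta\cdot\mathbf t(\mathbf f'_\bullet)\le 0. \tag{1}$$

This is the acceptance test of Bar-Gera (2002, Equation (43)), who credits the concept to Kupiszewska and Van Vliet. It also holds after an exact line search, and after exact minimization over any convex set that contains $\mathbf f$.

**Lemma 1.** *Every feasible solution satisfies $e(\mathbf f)\ge\frac\ell2\|\mathbf f_\bullet-\mathbf f^*_\bullet\|_2^2$. A step with nonnegative social pressure reduces $T$ by at least $\frac\ell2\|\Delta\|_2^2$.*

**Proof.** The slope bound gives
$$T(\mathbf f_\bullet)\ge T(\mathbf x)+\mathbf t(\mathbf x)\cdot(\mathbf f_\bullet-\mathbf x)+\tfrac\ell2\|\mathbf f_\bullet-\mathbf x\|_2^2 .$$
The middle term is nonnegative for $\mathbf x=\mathbf f^*_\bullet$ by optimality, and for $\mathbf x=\mathbf f'_\bullet$ by (1). □

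## 2. Review of Convergence and Hardness Results

Bar-Gera's algorithm is related to the routing algorithm of Gallager (1977a). Later methods that work on acyclic subnetworks include those of Dial (2006) and Gentile (2014); Boyles et al. (2025) survey the family. Nie (2012) showed that Bar-Gera's estimate of second derivatives can be negative, and proposed a repair. Our lower bound is unaffected by any improvement of that estimate.

General theory offers two kinds of upper bound. Rates of order $1/k$ are known for block coordinate methods (Beck and Tetruashvili 2013) and for a randomized block version of Frank–Wolfe in traffic assignment (Ignashin et al. 2025). Linear rates are known for projection methods (Bertsekas and Gafni 1982) and feasible descent methods (Luo and Tseng 1993). The linear rates depend on an error-bound constant of the kind introduced by Hoffman (1952). Our example can be read as showing that such a constant can be exponential with three origins, and that no descent method working origin by origin avoids its effect.

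Our upper bounds follow the pattern of Luo and Tseng, which combines sufficient decrease with an error bound. The additional work is to control the changing subnetworks. We do so with a quantitative form of the node-by-node induction in Bar-Gera's Theorem 2.

Itai (1978) showed that two-commodity flow is as hard as linear programming, and Ding et al. (2022) gave a nearly linear reduction. These results rely on link capacities and do not bound the number of steps of an algorithm. De Loera and Onn (2006) encoded linear systems in three-way transportation problems. We borrow from Itai and from De Loera and Onn the use of repeated doubling, and from the latter the encoding of equations by three families of sums.

Gallager (1977b) characterized completely acyclic solutions by duality. Our test for two origins is close in spirit to the *valid cycles* that Broström and Holmberg (2008) use to compare two shortest-path graphs.

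We know of no published exponential lower bound that covers all origin-by-origin descent methods under well-conditioned costs, and of no published polynomial iteration bound for Bar-Gera's algorithm.

## 3. Overview

Suppose that three origins send equal flows to one destination, each through a different intermediate node, which we call a hub. Let every origin move to the hub of the next one. The links entering the destination keep their total flows, and only the links entering the hubs are affected. If the hubs are shared with other destinations whose flows rotate in the opposite direction, these changes can cancel as well.

We arrange for a rotation of size 1 to be offset by rotations of size $1/2$, these by rotations of size $1/4$, and so on for $n$ levels. This gives two all-or-nothing solutions that disagree on every route choice, although their total link flows differ by at most $2^{-n}$. One is made the starting point and the other the equilibrium.

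Frank–Wolfe changes all routes at once and benefits from the cancellation. If one origin stays put, any movement of the others appears in the total link flows. Such movement must be tiny, or the objective would rise. Exponentially many steps are therefore needed to cover a distance of 1.

The upper bounds rest on a different observation. Bar-Gera's maximum-cost rule, followed by his boundary search, performs one round of the Bellman–Ford shortest-path algorithm, up to an error proportional to the flow that was moved. If little flow moves during $|N|$ iterations, every used route must be nearly shortest.

## 4. The Three-Origin Network

Take a finite set of *terminals* and three partitions of it, called classes 1, 2, and 3. Each part of each partition is a node, called a *hub*. The origins are 1, 2, and 3, with indices read modulo 3. A hub of class $p$ has incoming links from origins $p$ and $p-1$, and an outgoing link to each terminal that it contains.

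Let $H_p(q)$ be the hub of class $p$ that contains terminal $q$. The O-D pair $(p,q)$ has two routes. Its *first route* passes through $H_p(q)$ and its *second route* through $H_{p+1}(q)$.

Given two feasible solutions, let $y_{pq}$ be the change in flow on the second route of $(p,q)$. For a hub $H$ of class $p$ and a terminal $q\in H$, the changes in total link flows are

$$\Delta_{[H,q]}=y_{p-1,q}-y_{pq},\qquad \Delta_{[p,H]}=-\sum_{q'\in H}y_{pq'},\qquad \Delta_{[p-1,H]}=\sum_{q'\in H}y_{p-1,q'}. \tag{2}$$

Fix $n\ge1$ and let $\delta=2^{-n}$. The network $G_n$ has three terminals $P_i,Q_i,R_i$ at each *level* $i=1,\dots,n$, and one more terminal $S$. Their signed weights are

$$w_{P_i}=2^{1-i},\qquad w_{Q_i}=w_{R_i}=-2^{-i},\qquad w_S=-\delta .$$

The hubs are listed in Table 1. The weights in each balanced hub sum to zero, and each singleton has weight $-\delta$. The network has $6n+7$ nodes and $15n+9$ links.

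**Table 1. The Hubs of $G_n$**

| Class | Balanced hubs | Singleton |
|---|---|---|
| 1 | $\{P_i,Q_i,R_i\}$ for $i\le n$ | $\{S\}$ |
| 2 | $\{Q_i,P_{i+1}\}$ for $i<n$, and $\{P_1,R_1,\dots,R_n,S\}$ | $\{Q_n\}$ |
| 3 | $\{R_i,P_{i+1}\}$ for $i<n$, and $\{P_1,Q_1,\dots,Q_n,S\}$ | $\{R_n\}$ |

**Lemma 2.** *Let $\mathbf y$ be any real array, let $\Delta$ be given by (2), and put $\epsilon=\|\Delta\|_\infty$ and $Y=y_{2,P_1}$.*

*(i) $|Y|\le6\cdot2^n\epsilon$. If $\epsilon=0$, then $\mathbf y=0$.*

*(ii) If $y_{p,P_1}=0$ for some origin $p$, then $|Y|\le\epsilon$.*

*(iii) If $y_{pq}=0$ for some origin $p$ and some terminal $q$ of level at most $j$, then $|Y|\le8\cdot2^j\epsilon$.*

**Proof.** The first equation in (2) gives $|y_{pq}-y_{p'q}|\le\epsilon$ for any two origins, which proves (ii).

Put $Y_i=y_{2,P_i}$ and $Y_{n+1}=0$. The links from origin 2 to the hubs of classes 2 and 3 give, for $1\le i\le n$,

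$$|y_{2,Q_i}+Y_{i+1}|\le\epsilon,\qquad |y_{2,R_i}+Y_{i+1}|\le\epsilon. \tag{3}$$

The link from origin 1 to $\{P_i,Q_i,R_i\}$ gives $|y_{1,P_i}+y_{1,Q_i}+y_{1,R_i}|\le\epsilon$. The same sum for origin 2 is therefore at most $4\epsilon$ in absolute value. With (3), this yields $|Y_i-2Y_{i+1}|\le6\epsilon$, and by induction

$$|Y|\le2^i|Y_{i+1}|+6(2^i-1)\epsilon\qquad(0\le i\le n). \tag{4}$$

Taking $i=n$ proves the inequality in (i). If $\epsilon=0$, then every $Y_i$ vanishes, and so do $y_{2,Q_i}$ and $y_{2,R_i}$ by (3). The hub $\{S\}$ gives $y_{1,S}=0$. Since all origins agree at each terminal, $\mathbf y=0$.

For (iii), we have $|y_{2q}|\le\epsilon$. If $q=P_i$, then $|Y_i|\le\epsilon$. If $q$ is $Q_i$ or $R_i$, then $|Y_{i+1}|\le2\epsilon$ by (3). In either case (4) gives the claim. □

We now choose the O-D flows. Every origin sends $|w_q|$ to terminal $q$. Call the first route of $(p,q)$ *old* and the second *new* if $w_q>0$, and reverse the names if $w_q<0$. Let $\mathbf f^0$ use all the old routes and $\mathbf f^*$ all the new ones.

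Under $\mathbf f^*$, a link from an origin to a hub carries the flows of either the positive or the negative terminals of that hub. Their sum is at most 1. Add an O-D flow from that origin to the hub itself so that the total is exactly 1. These added pairs have only one route, so (2) remains valid. The total demand is $D=6n+6$.

Thus $f^*_{a\bullet}=1$ on links entering hubs and $f^*_{a\bullet}=|w_q|$ on links entering terminal $q$. Passing from $\mathbf f^0$ to $\mathbf f^*$ has $y_{pq}=w_q$. By (2), the total flows of the two solutions differ only on the six links entering singletons, by $\delta$ on each.

With cost $1+x$ on every link, the two routes of each pair would tie at $\mathbf f^*$. We break the ties by a small perturbation. By Lemma 2(i), the differences between the link incidence vectors of old and new routes are linearly independent. Hence there is a vector $\mathbf c$ whose sum along each old route exceeds its sum along the corresponding new route by exactly 1. Define

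$$t_a(x)=1+x+\eta\,c_a\left(\frac{2x}{f^*_{a\bullet}}-1\right), \tag{5}$$

where $0<\eta\le\delta^2/40$ is small enough that all intercepts and slopes lie in $[0.9,1.1]$.

**Theorem 1.** *On $G_n$ with costs (5), the free-flow all-or-nothing solution is $\mathbf f^0$, the only equilibrium is $\mathbf f^*$, and $e(\mathbf f^0)\le3.6\cdot4^{-n}$. Frank–Wolfe with exact line search moves from $\mathbf f^0$ to $\mathbf f^*$ in one iteration. Let $\mathbf f^0,\mathbf f^1,\dots,\mathbf f^k$ be feasible solutions that satisfy one of the following conditions.*

*(a) Every step leaves the flows of at least one origin unchanged and has nonnegative social pressure, and $k\le4^n/32$.*

*(b) Every step leaves the flows of at least one origin unchanged, $T$ never exceeds its initial value, and $k\le2^n/12$.*

*(c) For some integer $1\le j\le n$, every step changes the route flows of fewer than $9j$ O-D pairs, $T$ never exceeds its initial value, and $k\le2^{n-j}/96$.*

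*Then $e(\mathbf f^k)\ge4^{-n}/320$. Moreover, $\mathbf f^k$ sends at least half of the unit flow from origin 2 to $P_1$ along a route that is unused at equilibrium.*

**Proof.** At zero flow the costs are $1-\eta c_a$, so each old route is cheaper than its alternative by $\eta$. At $\mathbf f^*$ the costs are $1+f^*_{a\bullet}+\eta c_a$, so each new route is cheaper by $\eta$. Thus $\mathbf f^*$ is an equilibrium. Equilibrium total flows are unique, so by Lemma 2(i) it is the only one.

Each of the six links on which $\mathbf f^0_\bullet$ and $\mathbf f^*_\bullet$ differ lies on exactly one route to a terminal. Its flow under $\mathbf f^0$ is the larger of the two if that route is old, and the smaller if it is new. New routes are therefore strictly cheaper at $\mathbf f^0$ as well. The first Frank–Wolfe subproblem returns $\mathbf f^*$, and the line search selects it.

Since $\sum_q|w_q|<4$, expanding the quadratic $T$ about $\mathbf f^*_\bullet$ gives

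$$e(\mathbf f^0)\le3\eta\sum_q|w_q|+\tfrac12\cdot1.1\cdot6\delta^2\le3.6\,\delta^2 .$$

Let $X$ be the flow on the new route from origin 2 to $P_1$. It is 0 under $\mathbf f^0$ and 1 under $\mathbf f^*$. We show that $X\le1/2$ under $\mathbf f^k$. Write $\Delta^i=\mathbf f^i_\bullet-\mathbf f^{i-1}_\bullet$, and apply Lemma 1 with $\ell=0.9$.

In case (a), $\sum_i\|\Delta^i\|_2^2\le e(\mathbf f^0)/0.45\le8\delta^2$. Lemma 2(ii) and the Cauchy–Schwarz inequality give

$$X\le\sum_{i=1}^k\|\Delta^i\|_\infty\le\sqrt{8k}\,\delta\le\tfrac12 .$$

In cases (b) and (c), every iterate satisfies $\|\mathbf f^i_\bullet-\mathbf f^*_\bullet\|_2\le\sqrt8\,\delta$, so $\|\Delta^i\|_\infty\le6\delta$. In case (b), Lemma 2(ii) gives $X\le6k\delta\le1/2$. In case (c), each step leaves unchanged one of the $9j$ pairs whose terminal has level at most $j$. Lemma 2(iii) gives $X\le48\cdot2^jk\delta\le1/2$.

Finally, apply Lemma 2(i) to the difference between $\mathbf f^k$ and $\mathbf f^*$. It gives $\|\mathbf f^k_\bullet-\mathbf f^*_\bullet\|_\infty\ge\delta/12$. By Lemma 1, $e(\mathbf f^k)\ge0.45\,\delta^2/144=\delta^2/320$. □

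Case (a) includes Bar-Gera's algorithm with any number of inner iterations. It also includes exact equilibration of one or two origins at a time. Case (b) permits over-relaxation. Case (c) with $j=1$ includes descent by one destination at a time. For larger $j$, it shows that changing any fixed fraction below 1 of the $9n+3$ pairs that have a route choice still requires exponentially many steps.

For a numerical illustration, note that every equilibrium link flow is at most 1, so $T^*\le1.65\|\mathbf f^*_\bullet\|_1\le10n+30$. The network $G_{15}$ has 97 nodes and 234 links. After 33 million steps of type (a), its relative gap still exceeds $10^{-14}$.

*Comment.* Bar-Gera assumes a strongly connected network. To obtain one, add a node with links from every terminal and to every origin, each of cost $10+x$. Every original route costs less than 10. Neither his algorithm nor Frank–Wolfe ever loads the added links, so the conclusions about these two algorithms are unchanged.

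## 5. Convergence Rate of the Algorithm

We first recall the algorithm (Bar-Gera 2002, Figure 1 and §5). Origin $p$ has an acyclic spanning subnetwork $A_p$. For a link $a=[i,j]$, its flow is $f_{ap}=\alpha_ag_j$. Here $g_j$ is the origin's flow into node $j$, and the approach proportions $\alpha_a$ into each node $j\ne p$ sum to 1. Average costs are defined by

$$\sigma_p=0,\qquad \mu_{[i,j]}=t_{[i,j]}+\sigma_i,\qquad \sigma_j=\sum_{a\text{ into }j}\alpha_a\mu_a .$$

A link with $\alpha_a>0$ is *contributing*. Let $u_j(\boldsymbol\alpha,\mathbf t)$ be the largest cost of a route of contributing links from $p$ to $j$. The *basic* approach $b_j$ is a link of $A_p$ into $j$ with least $\mu_a$. Denote this least value by $\beta_j$, with $\beta_p=0$. Then

$$\beta_j\le\sigma_j\le u_j(\boldsymbol\alpha,\mathbf t). \tag{6}$$

For a nonbasic approach $a$ into $j$, put $z_a=(\mu_a-\beta_j)/\gamma_a$. The curvature estimate $\gamma_a$ is the denominator of Bar-Gera's Equation (35), and it is never below a chosen floor $\epsilon_\nu>0$. Widen the interval $[\ell,L]$ if necessary so that it contains $\epsilon_\nu$, and put $\kappa=L/\ell$. Each term in his recursion (33) lies between 0 and $|N|L$, so

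$$\ell\le\gamma_a\le2|N|L. \tag{7}$$

We use no other property of the estimate.

A step processes the nodes in descending topological order, so the new node flow $g'_j$ is known when $j$ is reached. Each nonbasic $\alpha_a$ is reduced by $\min(\alpha_a,\lambda z_a/g'_j)$, and the basic approach receives the difference. If $g'_j=0$, then $\alpha_a$ is set to zero when $z_a>0$ and may be reduced by any feasible amount when $z_a=0$. The step size $\lambda$ is the first of $1,\frac12,\frac14,\dots$ that satisfies (1).

A subnetwork update replaces $A_p$ by the contributing links together with all links $[i,j]$ having $u_i<u_j$. In a *main iteration*, each origin in turn updates its subnetwork and takes a step. Then come $I\ge0$ inner iterations, each consisting of one step per origin. The algorithm starts from a free-flow all-or-nothing solution.

**Lemma 3.** *Let a step take $\boldsymbol\alpha$ to $\boldsymbol\alpha'$, let $\mathbf t$ be the costs before the step, and put $C=8|N|^2|A|\kappa L$. For every node $j$,*

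$$u_j(\boldsymbol\alpha',\mathbf t)\le u_j(\boldsymbol\alpha,\mathbf t)+C\|\Delta\|_1. \tag{8}$$

*If the step immediately follows a subnetwork update, then for every link $[i,j]$, whether or not it belongs to $A_p$,*

$$u_j(\boldsymbol\alpha',\mathbf t)\le u_i(\boldsymbol\alpha,\mathbf t)+t_{[i,j]}+C\|\Delta\|_1. \tag{9}$$

**Proof.** See Appendix. □

**Lemma 4.** *Consider $|N|$ consecutive main iterations, and let $V$ be the sum of $\|\Delta\|_1$ over all their steps. At the end, the cost of every contributing route exceeds the minimum cost between its endpoints by at most $(C+2L)V$.*

**Proof.** Fix an origin $p$. At any moment, let $U_j$ be its current value of $u_j$ minus $C+L$ times the part of $V$ accumulated so far.

A step changes the cost of a simple route by at most $L\|\Delta\|_1$. Together with (8), this shows that no step of any origin increases $U_j$. By (9), the step that follows an update of $A_p$ satisfies

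$$U_j^{\rm after}\le U_i^{\rm before}+t^{\rm before}_{[i,j]}\qquad\text{for every link }[i,j].$$

Also $U_p\le0$ throughout.

Take a route from $p$ to $j$ that is shortest under the final costs. It has fewer than $|N|$ links. Apply the last inequality to its first link in the first main iteration, to its second link in the second, and so on. The final $U_j$ is then at most the sum of the route's link costs, each evaluated at some earlier moment. Each of these differs from its final value by at most $L$ times the total movement on that link. The sum thus exceeds the final route cost by at most $LV$. Adding back $(C+L)V$ proves the lemma. □

Call $\tilde{\mathbf f}$ an *equilibrium array* if it is nonnegative, satisfies conservation of flow for each origin, and has total link flows $\mathbf f^*_\bullet$. With two origins, closeness in total flows implies closeness to such an array. This is the property that fails in $G_n$.

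**Lemma 5.** *If $K\le2$, then for every feasible $\mathbf f$ there is an equilibrium array $\tilde{\mathbf f}$ with*
$$\|\mathbf f-\tilde{\mathbf f}\|_1\le(2|N|+1)\|\mathbf f_\bullet-\mathbf f^*_\bullet\|_1 .$$

**Proof.** The case $K=1$ is immediate. For $K=2$, choose $\tilde{\mathbf f}$ to minimize $\|\mathbf x\|_1$, where $\mathbf x=\mathbf f_1-\tilde{\mathbf f}_1$. Put $\mathbf v=\mathbf f_\bullet-\mathbf f^*_\bullet$, so that $\mathbf f_2-\tilde{\mathbf f}_2=\mathbf v-\mathbf x$.

The signed circulation $\mathbf x$ is a positively weighted sum of simple cycles that traverse a link forward only if $x_a>0$ and backward only if $x_a<0$. Suppose that $|x_a|>|v_a|$ on every link of one such cycle. There, $\mathbf x$ and $\mathbf v-\mathbf x$ have opposite signs. Add a small multiple of the cycle to $\tilde{\mathbf f}_1$ and subtract it from $\tilde{\mathbf f}_2$. Every changed entry moves toward the corresponding entry of $\mathbf f$. The result is an equilibrium array with smaller $\|\mathbf x\|_1$, a contradiction.

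Hence each cycle contains a link with $|x_a|\le|v_a|$. The cycles through link $a$ have total weight $|x_a|$, so all the cycles together have weight at most $\|\mathbf v\|_1$. It follows that $\|\mathbf x\|_1\le|N|\|\mathbf v\|_1$ and $\|\mathbf v-\mathbf x\|_1\le(|N|+1)\|\mathbf v\|_1$. □

**Theorem 2.** *Suppose that all cost slopes and the floor $\epsilon_\nu$ lie in $[\ell,L]$, with $\ell>0$. Let $e_r$ be the error of Bar-Gera's algorithm after $r|N|$ main iterations, and put $\Gamma=162K(I+1)|N|^5|A|^3\kappa^3$.*

*(a) For any number of origins and every $r\ge1$, $\;e_r\le8\Gamma L|N|^2D^2/r$.*

*(b) For at most two origins, $\;e_r\le e_0\exp\big(-r/(1+18\Gamma\kappa|N|^2|A|)\big)$.*

**Proof.** See Appendix. □

The polynomial factors have not been optimized, but the form of both bounds is sharp. Fix $I$ and $\epsilon_\nu$, and let $n\ge3$. By Theorem 1(a), the error on $G_n$ after $k=4^n/32$ steps is at least $1/(10240k)$. Here $L$ and $\kappa$ are constant, while $|N|$, $|A|$, and $D$ are $O(\log k)$. So $1/r$ in (a) cannot be replaced by $1/r^\theta$ for any $\theta>1$, whatever polynomial stands in front. For the same reason, (b) fails for three origins with any polynomial in the exponent's denominator.

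## 6. Complete Acyclicity

A feasible solution $\mathbf f$ is *completely acyclic* if no feasible $\mathbf f'$ has $\mathbf f'_\bullet\le\mathbf f_\bullet$ and $\mathbf f'_\bullet\ne\mathbf f_\bullet$. Gallager (1977b) proved that this holds if and only if there are strictly positive link lengths under which every used route is a shortest route.

For a solution with two origins, let $E_1$ and $E_2$ be the sets of links that they use. Its *comparison graph* consists of the links of $E_1$ and the reversals of the links of $E_2$.

**Theorem 3.** *(a) A solution with two origins is completely acyclic if and only if no directed cycle of $E_1\cup E_2$ has all its nodes in one strong component of the comparison graph. This can be tested in time $O(|N|+|A|)$.*

*(b) Let $M\mathbf x=\mathbf b$, $\mathbf x\ge0$, be a system with integer data whose nonzero entries have total bit length $B$. One can construct, in nearly linear time, a three-origin network with $O(B)$ links and a solution that fails to be completely acyclic if and only if the system is feasible. In this solution the flows of any two origins, taken alone, are completely acyclic.*

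**Proof.** See Appendix. □

A nearly linear test for three origins would therefore decide the feasibility of arbitrary linear programs in nearly linear time.

## 7. Conclusions and Future Research

For costs with slopes in a fixed positive range, Bar-Gera's convergence theorem can be strengthened to an error bound of order $1/k$ with a polynomial constant. With three or more origins, the exponent cannot be improved by any method that changes one origin at a time under the social pressure condition. With two origins, polynomially many iterations gain each digit of accuracy. To avoid exponential behavior on $G_n$, a descent method must sometimes move all origins together.

Several questions remain. For descent without the social pressure condition, Theorem 1(b) gives an error of order at least $1/k^2$ after $k$ steps, and we do not know whether a practical origin-by-origin method attains that rate. We also do not know whether the one-iteration advantage of Frank–Wolfe can be reproduced on planar networks with three origins. Finally, it would be useful to learn whether nearly cancelling rotations occur in regional networks, and whether occasional joint steps for several origins would pay for themselves there.

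## Appendix

**Proof of Lemma 3.** For a nonbasic approach $a$ into $j$, let $s_a=g'_j(\alpha_a-\alpha'_a)$ be the amount shifted away from $a$. For a basic approach put $s_a=0$. The definition of a step, including the case $g'_j=0$, gives for nonbasic $a$

$$0\le s_a\le\lambda z_a,\qquad\text{and}\qquad s_a=\lambda z_a\ \text{ whenever }\alpha'_a>0. \tag{10}$$

We first bound the step size. Let $\boldsymbol\phi_a$ be the unit flow from $p$ that ends with link $a$ and is divided upstream according to $\boldsymbol\alpha$. Its entries lie in $[0,1]$, its 1-norm is less than $|N|$, and $\mathbf t\cdot\boldsymbol\phi_a=\mu_a$. When node $j$ is processed, its node flow is already $g'_j$, while all upstream proportions are still those of $\boldsymbol\alpha$. Hence, for every trial step size,

$$\Delta=\sum_j\ \sum_{a\text{ into }j}s_a(\boldsymbol\phi_{b_j}-\boldsymbol\phi_a).$$

Each difference has squared 2-norm at most $2|N|$, so $\|\Delta\|_2^2\le2|N||A|\sum_as_a^2$. By (7) and (10), $\mu_a-\beta_j\ge\ell s_a/\lambda$. Therefore

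$$\Delta\cdot\mathbf t(\mathbf f'_\bullet)\le\Delta\cdot\mathbf t+L\|\Delta\|_2^2\le\Big(2|N||A|L-\frac\ell\lambda\Big)\sum_as_a^2 .$$

Every $\lambda\le1/(2|N||A|\kappa)$ thus passes the test (1), and the accepted step size satisfies $\lambda\ge1/(4|N||A|\kappa)$.

Now let $a=[i,j]$ have $\alpha'_a>0$. By (6), (7), and (10),

$$\beta_i+t_a\le\mu_a\le\beta_j+Cs_a. \tag{11}$$

If $a$ is nonbasic, then $s_a=\alpha_a(g'_j-g_j)-\Delta_a$. Since $g'_j-g_j$ is the sum of $\Delta_{a'}$ over the links $a'$ into $j$, and $0\le\alpha_a\le1$, we obtain

$$s_a\le\sum_{a'\text{ into }j}|\Delta_{a'}| .$$

A simple route enters each node at most once, so the values $s_a$ along it sum to at most $\|\Delta\|_1$. Summing (11) along any route that is contributing for $\boldsymbol\alpha'$ gives

$$u_j(\boldsymbol\alpha',\mathbf t)\le\beta_j+C\|\Delta\|_1. \tag{12}$$

With (6), this proves (8).

Suppose that the subnetwork has just been updated, and consider any link $[i,j]$. If $u_i<u_j$, the link is in $A_p$, so $\beta_j\le t_{[i,j]}+\sigma_i\le t_{[i,j]}+u_i$. Otherwise $\beta_j\le u_j\le u_i$. In both cases (12) gives (9). □

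**Proof of Theorem 2.** Consider the $|N|$ main iterations that lead from error $e_r$ to error $e_{r+1}$, and let $V$ be as in Lemma 4. They contain $K(I+1)|N|$ steps. Lemma 1 and the Cauchy–Schwarz inequality give

$$V^2\le K(I+1)|N||A|\cdot\frac2\ell\,(e_r-e_{r+1}). \tag{13}$$

Let $\mathbf f$ be the final solution and $\mathbf t$ its costs. Let $\pi_{jp}$ be the minimum cost from $p$ to $j$, and define the reduced cost of $a=[i,j]$ as $\bar t_{ap}=\pi_{ip}+t_a-\pi_{jp}\ge0$. Reduced costs sum along a route from $p$ to its excess over the minimum cost. Every used link lies on a contributing route, so Lemma 4 gives $\bar t_{ap}\le(C+2L)V$ whenever $f_{ap}>0$.

For any equilibrium array $\tilde{\mathbf f}$, convexity and conservation of flow now give

$$e_{r+1}\le\mathbf t\cdot(\mathbf f_\bullet-\mathbf f^*_\bullet)=\sum_{a,p}\bar t_{ap}(f_{ap}-\tilde f_{ap})\le(C+2L)V\|\mathbf f-\tilde{\mathbf f}\|_1,$$

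because the terms with $f_{ap}=0$ are nonpositive. Since $C+2L\le9|N|^2|A|\kappa L$, combining this with (13) yields

$$e_{r+1}^2\le\Gamma L\,\|\mathbf f-\tilde{\mathbf f}\|_1^2\,(e_r-e_{r+1}). \tag{14}$$

The error never increases, so we may assume $e_{r+1}>0$.

For (a), take $\tilde{\mathbf f}$ to be an equilibrium. Then $\|\mathbf f-\tilde{\mathbf f}\|_1\le2|N|D$, so $e_{r+1}^2\le W(e_r-e_{r+1})$ with $W=4\Gamma L|N|^2D^2$. The initial solution $\mathbf f^0$ minimizes $\mathbf t(0)\cdot\mathbf f_\bullet$, and therefore

$$e_0\le\big(\mathbf t(\mathbf f^0_\bullet)-\mathbf t(0)\big)\cdot(\mathbf f^0_\bullet-\mathbf f^*_\bullet)\le L\|\mathbf f^0_\bullet\|_2^2\le L|N|D^2\le W .$$

It follows that

$$\frac1{e_{r+1}}-\frac1{e_r}\ge\frac1{W+e_{r+1}}\ge\frac1{2W}.$$

Summing gives $e_r\le2W/r$.

For (b), take $\tilde{\mathbf f}$ from Lemma 5. By Lemma 1, $\|\mathbf f-\tilde{\mathbf f}\|_1^2\le18|N|^2|A|\,e_{r+1}/\ell$. Then (14) gives $e_{r+1}\le\Lambda(e_r-e_{r+1})$ with $\Lambda=18\Gamma\kappa|N|^2|A|$. Hence $e_{r+1}\le\big(1-\frac1{1+\Lambda}\big)e_r$, which proves (b). □

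**Proof of Theorem 3(a).** Unused links do not affect complete acyclicity, so we may add some to make the network strongly connected.

Suppose that the solution is completely acyclic. Take lengths as in Gallager's theorem, and let $\pi^1$ and $\pi^2$ be the distances from the two origins. Along a link of $E_p$, the distance $\pi^p$ increases by the link's length, and the other distance increases by no more. Thus $\pi^1-\pi^2$ never decreases along the comparison graph, and is constant on each strong component. Consequently $\pi^1$ strictly increases along every used link inside a component, which excludes a cycle.

Conversely, suppose that there is no such cycle. Number the nodes by $o:N\to\{1,\dots,|N|\}$ so that $o$ increases along used links inside components. Number the components in a topological order of the comparison graph, and let $\tau(j)$ be the number of the component of $j$. Put $\pi^1=o+|N|\tau$ and $\pi^2=o-|N|\tau$, and give link $[i,j]$ the length

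$$\max\{1,\ \pi^1_j-\pi^1_i,\ \pi^2_j-\pi^2_i\}.$$

Along $E_1$ the number $\tau$ does not decrease, and along $E_2$ it does not increase. On $E_p$ the maximum therefore equals $\pi^p_j-\pi^p_i$, so every route used by origin $p$ is shortest. By Gallager's theorem the solution is completely acyclic.

The test needs only strong components and a topological sort. □

**Proof of Theorem 3(b).** The system is feasible if and only if $M\mathbf x-\mathbf bx_0=0$ has a nonnegative solution with $x_0>0$. A variable $x$ can be doubled by the equations $x-x'=0$ and $x+x'-x''=0$. Expanding coefficients in binary thus gives an equivalent homogeneous system with $O(B)$ nonzero coefficients, all $\pm1$. Add an equation $x_0-x_0'=0$, so that $x_0$ occurs.

For a variable with $r$ occurrences, create terminals $q_1^+,q_1^-,\dots,q_r^+,q_r^-$, one pair per occurrence. The superscript is the terminal's *sign*. The hubs of class 2 are $\{q_i^+,q_i^-\}$, and those of class 3 are $\{q_i^-,q_{i+1}^+\}$, with indices modulo $r$. Each equation gives two hubs of class 1. One contains, for each occurrence in the equation, the terminal with the sign of its coefficient. The other contains the opposite terminals.

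Call a vector of terminal weights *balanced* if each weight is zero or has its terminal's sign, and the weights in every hub sum to zero. Classes 2 and 3 force the terminals of a variable to have weights $\pm x$ for a common $x\ge0$. Class 1 then imposes the equations. Balanced vectors therefore correspond exactly to nonnegative solutions.

Choose a positive terminal $q_0$ of $x_0$, and split its hub of class 1 into $H'=\{q_0\}$ and the remainder $H''$. Build the network as in §4, and add the links $[H',H'']$ and $[H'',H']$. They form its only directed cycle. In the solution $\mathbf f$, every origin sends one unit to every terminal, by the first route if the terminal is positive and by the second otherwise. One further unit travels along $[1,H'',H']$ and one along $[3,H',H'']$.

Suppose that $\mathbf w$ is balanced and $w_{q_0}>0$. Scale it so that all $|w_q|\le1$. Make the changes $y_{pq}=w_q$, and move an amount $w_{q_0}$ of each of the two further flows to its direct link, $[1,H']$ or $[3,H'']$. By (2), the total flow falls by $w_{q_0}$ on both links of the cycle and is unchanged elsewhere. So $\mathbf f$ is not completely acyclic.

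Conversely, suppose that $\mathbf f'$ is feasible, with $\mathbf f'_\bullet\le\mathbf f_\bullet$ and $\mathbf f'_\bullet\ne\mathbf f_\bullet$. The difference is a nonzero nonnegative circulation. Hence the total flow falls on both links of the cycle and nowhere else.

Origin $p$ can still enter terminal $q$ only from $H_p(q)$ or $H_{p+1}(q)$. Let $y_{pq}$ be the change in its flow on $[H_{p+1}(q),q]$. The first equation in (2) shows that $y_{pq}$ has a common value $w_q$ for all three origins. By nonnegativity of flows, $w_q$ is zero or has the sign of $q$.

A link leaving an origin carries only that origin's flow, so this flow is unchanged. Conservation for origin $p$ at a hub of class $p$ then shows that the weights in the hub sum to zero, where $H'$ and $H''$ are treated as one hub. Thus $\mathbf w$ is balanced. Conservation at $H'$ alone shows that the net flow of origin 1 from $H''$ to $H'$ is now $1-w_{q_0}$. This is at most the new total flow on $[H'',H']$, which is less than 1. Hence $w_{q_0}>0$, and the system is feasible.

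Finally, $w_{q_0}>0$ means that all three origins change their flows. No two origins can reduce the total flows by themselves, so the flows of any two are completely acyclic. □

## References

Bar-Gera, H. 2002. Origin-based algorithm for the traffic assignment problem. *Transportation Sci.* **36** 398–417.

Beck, A., L. Tetruashvili. 2013. On the convergence of block coordinate descent type methods. *SIAM J. Optim.* **23** 2037–2060.

Bertsekas, D. P., E. M. Gafni. 1982. Projection methods for variational inequalities with application to the traffic assignment problem. *Math. Programming Study* **17** 139–159.

Boyles, S. D., N. E. Lownes, A. Unnikrishnan. 2025. *Transportation Network Analysis, Volume I: Static and Dynamic Traffic Assignment*. arXiv:2502.05182.

Broström, P., K. Holmberg. 2008. Valid cycles: A source of infeasibility in open shortest path first routing. *Networks* **52** 206–215.

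De Loera, J. A., S. Onn. 2006. All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17** 806–821.

Dial, R. B. 2006. A path-based user-equilibrium traffic assignment algorithm that obviates path storage and enumeration. *Transportation Res.* **40B** 917–936.

Ding, M., R. Kyng, P. Zhang. 2022. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. *Proc. 49th Internat. Colloquium on Automata, Languages, and Programming*.

Frank, M., P. Wolfe. 1956. An algorithm for quadratic programming. *Naval Res. Logist. Quart.* **3** 95–110.

Gallager, R. G. 1977a. A minimum delay routing algorithm using distributed computation. *IEEE Trans. Comm.* **COM-25** 73–85.

Gallager, R. G. 1977b. Loops in multicommodity flows. *Proc. IEEE Conf. Decision and Control*, 819–825.

Gentile, G. 2014. Local user cost equilibrium: A bush-based algorithm for traffic assignment. *Transportmetrica A* **10** 15–54.

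Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. National Bureau of Standards* **49** 263–265.

Ignashin, I., D. Yarmoshik, A. Raigorodskii. 2025. Stochastic origin Frank-Wolfe for traffic assignment. arXiv:2509.23840.

Itai, A. 1978. Two-commodity flow. *J. ACM* **25** 596–611.

Luo, Z.-Q., P. Tseng. 1993. Error bounds and convergence analysis of feasible descent methods: A general approach. *Ann. Oper. Res.* **46** 157–178.

Nie, Y. 2012. A note on Bar-Gera's algorithm for the origin-based traffic assignment problem. *Transportation Sci.* **46** 27–38.
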